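# Both Error Exponents of Interactive Testing Against Independence for Positive Finite Sources

Claude

*Autonomous unpublished manuscript*

**Abstract**—Two nodes observe the components of a finite memoryless source and exchange messages to test a strictly positive pmf against a strictly positive product pmf. The optimal tradeoff among the total rate, the type I error exponent, and the type II error exponent is characterized by a game on single-letter distributions. The characterization is exact for the class of tests with any fixed number of messages. It is also exact for each given number of rounds if the listener may return zero-rate acknowledgments. The length of the game is finite but not bounded in advance. An example shows that the tradeoff need not be convex, and that interaction can multiply the type II exponent by an arbitrarily large factor even when it barely improves the Stein exponent.

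## I. INTRODUCTION

Berger [1] asked how the two error probabilities of a test trade off against the communication available to its observers. Suppose that nodes 1 and 2 observe $X^n$ and $Y^n$, respectively, and that the pairs $(X_i,Y_i)$ are i.i.d. on a finite set $\mathcal X\times\mathcal Y$ under either of

$$H_0:(X,Y)\sim P(x,y),\qquad H_1:(X,Y)\sim Q(x,y)=Q_X(x)Q_Y(y).$$

When $Q_X$ and $Q_Y$ are the marginals of $P$, this is testing against independence. Most of what is known concerns the Stein regime, in which the type I error probability need only vanish. There, Ahlswede and Csiszár [2] solved the one-way problem, and Xiang and Kim [3] gave a formula for $q$ rounds and showed that interaction helps. Katz, Piantanida, and Debbah [4] obtained an interactive inner bound for general hypotheses. Wu and Watanabe [5] recently solved the one-way problem with the two hypotheses interchanged.

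Less is known when both errors must decay exponentially. Han and Kobayashi [6] gave an inner bound based on quantization. Weinberger and Kochman [7] gave inner bounds that use binning and expurgation, together with a multiletter characterization. Neither work allows interaction.

This paper determines the tradeoff between the total rate and both exponents for interactive tests, assuming that $P$ and $Q$ are strictly positive and that the number of messages does not grow with $n$. For a prescribed number of rounds, the result is exact when zero-rate acknowledgments are allowed, and is an outer bound otherwise. The answer is a game between a code designer and nature, like the Wyner–Ziv bounds of Kelly and Wagner [8], but here the inner and outer bounds meet.

The main work is the converse. An interactive test can react to each large deviation as it appears. We therefore build the error event adaptively, resampling the listener's entire sequence after each message while preserving all earlier messages. The closest earlier technique is the letter-by-letter coupling of [5], which treats one message in the Stein regime. We also use Kaspi's ordering $(X^{i-1},Y_{i+1}^n)$ [9], quantized posteriors of fixed type as in Ahlswede, Yang, and Zhang [10], and a batching device similar to the bundling of Braverman and Schneider [11].

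Section II recalls the one-way problem. Section III states and proves the main theorem. Section IV explains why binning is unnecessary and derives an outer bound with ordinary auxiliary random variables.

Logarithms are to base 2, and $\|\cdot\|$ is the $\ell^1$ norm. We write $\varphi(\delta)$ for a concave function that vanishes as $\delta\to0$, depends only on $P$ and $Q$, and may change from line to line. Two elementary facts are used repeatedly.

- **(F1)** Pmfs $a,a'$ on $\mathcal V\times\mathcal X$ satisfy $\sum_v a(v)\|a(\cdot|v)-a'(\cdot|v)\|\le2\|a-a'\|$. Hence $|H_a(X|V)-H_{a'}(X|V)|\le\varphi(\|a-a'\|)$, whatever the size of $\mathcal V$.
- **(F2)** The marginals of a joint pmf can be replaced by others at distances $d_1,d_2$ while moving the joint pmf by at most $d_1+d_2$. To do so, pass each coordinate through a maximal coupling.

## II. ONE-WAY TESTING WITH TWO ERROR EXPONENTS

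In a one-way test of rate $R$, node 1 sends at most $nR$ bits and node 2 decides. For any test, let $\alpha_n$ be the probability under $P^n$ of deciding $H_1$, and $\beta_n$ the probability under $Q^n$ of deciding $H_0$.

**Theorem 1 (Ahlswede and Csiszár [2]):** Let $Q=P_XP_Y$. Among one-way tests of rate $R$ with $\alpha_n\to0$, the largest exponent of $\beta_n$ is

$$\max_{p(u|x):\,I(U;X)\le R}I(U;Y).$$

Requiring $\alpha_n\le2^{-nE_0}$ can destroy almost all of this exponent.

**Example 1:** Let $X$ be uniform on $\{0,1\}^d$. With probability $s\in(0,1)$, let $Y$ be a copy of $X$, and otherwise let $Y$ be independent and uniform. Call this pmf $P_s$, and test it against the uniform pmf. For integer $R\le d$, taking $U$ to be the first $R$ bits of $X$ gives a Stein exponent of at least $sR-1$.

Now let $0<\tau<s$ and $E_0>D(\tau\|s)$, the binary relative entropy. Since $D(P_\tau\|P_s)\le D(\tau\|s)$, a change of measure shows that a test with $\alpha_n\le2^{-nE_0}$ also accepts with probability tending to one under $P_\tau^n$. Under $P_\tau$ we have $I(U;Y)\le\tau I(U;X)$. By Theorem 1, the type II exponent $E_1$ of every such one-way test satisfies

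$$E_1\le\tau R.\tag{1}$$

## III. INTERACTIVE TESTING WITH TWO ERROR EXPONENTS

A *$q$-round test* has a finite schedule of messages that does not depend on $n$. The schedule is divided into $q$ rounds. Node 1 is the speaker in odd rounds, and node 2 in even rounds.

- Each message is a function of the sender's sequence and the earlier messages. Given the earlier messages, its possible values form a prefix-free set, which may consist of the empty string.
- Messages from the listener of a round, called acknowledgments, have $o(n)$ bits.
- After the last message, a designated node decides.

A triple $(R,E_0,E_1)\in(0,\infty)^3$ is *achievable* if, for all large $n$, such tests send at most $nR$ bits in total and have $\alpha_n\le2^{-nE_0}$ and $\beta_n\le2^{-nE_1}$. Let $\mathscr R_q$ be the closure of the achievable set in $(0,\infty)^3$. Randomization would not enlarge it, because the coins can be fixed at the cost of a factor of 3 in each error.

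We now define the game. A *position* consists of a pmf $p(v)$ on a finite label set $\mathcal V$, pmfs $\mu_v$ on $\mathcal X$ and $\nu_v$ on $\mathcal Y$, and a spent rate $r\ge0$. We write it as $(a,b,r)$, where

$$a(v,x)=p(v)\mu_v(x),\qquad b(v,y)=p(v)\nu_v(y).$$

Nature opens by choosing a position with one label and $r=0$. In a *move of node 1*, the designer chooses a splitting rule $p(t|v)$ and a channel $K(w|v,t,x)$, both with finite outputs. Nature answers with any channel $\tilde K(w|v,t,y)$ satisfying

$$\sum_y\nu_v(y)\tilde K(w|v,t,y)=\sum_x\mu_v(x)K(w|v,t,x).$$

The new position has label $(v,t,w)$ and is given by

$$a'=a(v,x)\,p(t|v)\,K,\qquad b'=b(v,y)\,p(t|v)\,\tilde K,\qquad r'=r+I_{a'}(W;X|V,T).$$

A move of node 2 interchanges the roles of $X$ and $Y$. The moves are grouped into $q$ rounds, possibly empty, and those in each round belong to its speaker.

Let $\Phi(\mu,\nu)$ be the minimum of $D(\gamma\|P)$ over couplings $\gamma$ of $\mu$ and $\nu$. When $P>0$, it is continuous by (F2). The payoffs of a position are

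$$\begin{aligned}c_0&=\sum_vp(v)\,\Phi(\mu_v,\nu_v)-r,\\ c_1&=\sum_vp(v)\big[D(\mu_v\|Q_X)+D(\nu_v\|Q_Y)\big]-r.\end{aligned}$$

Call $(R,E_0,E_1)$ *$q$-winning* if, for some $k$, the designer can force within $k$ moves a position where

$$r<R\quad\text{and}\quad(c_0>E_0\ \text{ or }\ c_1>E_1).\tag{2}$$

**Theorem 2:** Let $P$ and $Q=Q_XQ_Y$ be strictly positive pmfs on a finite set $\mathcal X\times\mathcal Y$. For every $q\ge1$, the region $\mathscr R_q$ of $q$-round tests with zero-rate acknowledgments is the closure in $(0,\infty)^3$ of the set of $q$-winning triples. Consequently, the region for tests with any fixed number of messages is the closure of the set of triples that are $q$-winning for some $q$.

**Remark 1:** By the chain rule, $c_1$ equals its opening value plus the sum, over all moves, of the conditional mutual information between $W$ and the listener's symbol. If nature opens with the marginals of $P$ and answers by Bayes' rule under $P$, this sum is the expression of Xiang and Kim. The payoff $c_0$ measures the cost of departing from that behavior.

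**Remark 2:** The game involves only one copy of $(X,Y)$ and no blocklength. However, we prove no bound on $k$ or on the label sets, so Theorem 2 is not a finite-dimensional optimization. It does not cover separate rate constraints for each round, or pmfs with zeros such as the Z sources of [3].

**Example 2 (Interaction helps):** In Example 1, take $D(\tau\|s)<E_0<D(\tau/2\|s)$. Fix $\sigma\in(0,1/2)$, and put $d=d_1+d_2$ and $m=\lceil\tau n/2\rceil$. Consider the following test.

1. Node 1 sends the first $d_1$ bits of each $X_i$.
2. Node 2 uses $n$ bits to mark the indices where these agree with $Y_i$. It rejects if fewer than $m$ are marked.
3. Node 1 sends the other $d_2$ bits at the first $m$ marked indices. Node 2 accepts if at least $(1-\sigma)m$ of these strings agree with its own.

A type I error requires fewer than $m$ copies, or more than $\sigma m$ marked indices that are not copies. Hence

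$$\alpha_n\le2^{-nD(\tau/2\|s)}+2^{n-d_1\sigma m},\qquad\beta_n\le2^{m-d_2(1-\sigma)m}.$$

Fix $d_1>2(E_0+1)/(\sigma\tau)$. The rate tends to $d_1+1+\tau d_2/2$, so for large $d_2$ the test achieves $E_1\ge(1-2\sigma)R$ at an integer rate $R\le d$. By (1), the gain over one-way tests is unbounded as $\tau\to0$. In the Stein regime no exponent exceeds $R$ [3], so the gain there is at most $R/(sR-1)$, which is close to 1 when $s$ is close to 1 and $R$ is large.

The example also shows that the optimal $E_1$ need not be convex in $E_0$. It is at most $R$ by Proposition 1 below. It vanishes beyond $\bar E=-\log(1-s)$, since $\alpha_n\ge(1-s)^n(1-\beta_n)$. Convexity would give $E_1\le(1-E_0/\bar E)R$, which fails for small $\tau$ and $\sigma$. Thus no formula of the form $\sup_\lambda[A(\lambda,R)-\lambda E_0]$, such as the usual one in terms of Rényi divergences, describes the tradeoff in general.

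### Proof of Achievability for Theorem 2

The nodes maintain a common sequence $v^n$, and both know its joint types $a$ with $x^n$ and $b$ with $y^n$. Together with the spent rate, these form a *type position*. The nodes begin by exchanging marginal types. They carry out a move of node 1 in three steps.

1. Cut $[1:n]$ into at most $\lceil\sqrt n\rceil$ intervals of length at most $\lceil\sqrt n\rceil$. Each node reports its joint type with $v^n$ on every interval, using $o(n)$ bits. Suppose that one symbol $t\sim p(\cdot|v)$ were drawn independently for each interval and label $v$, and assigned to all indices in that interval with that label. The types of $(v^n,t^n,x^n)$ and $(v^n,t^n,y^n)$ would have means $a\,p(t|v)$ and $b\,p(t|v)$, and entrywise variances $O(n^{-1/2})$. Some assignment is therefore within $O(n^{-1/4})$ of both means. The nodes compute the first such assignment.
2. Node 1 rounds $K$ to a conditional type and describes a sequence $w^n$ of that conditional type. By type covering [12], this takes $nI(W;X|V,T)+O(\log n)$ bits. This empirical mutual information is added to $r$.
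3. Node 2 acknowledges with the type of $(v^n,t^n,w^n,y^n)$.

Let $\omega$ be a position from which the designer can force (2) in $j$ moves within the remaining rounds. We claim that there are a neighborhood of $\omega$, a number $\sigma>0$, and a finite list of moves such that, for large $n$, the nodes can go from any type position in the neighborhood to one satisfying

$$r\le R-\sigma\quad\text{and}\quad(c_0\ge E_0+\sigma\ \text{ or }\ c_1\ge E_1+\sigma),\tag{3}$$

using at most $j$ moves from the list.

If $\omega$ satisfies (2), the claim follows by continuity. Otherwise, use the winning move at $\omega$. The positions that nature can produce form a compact set. By induction on $j$, it is covered by finitely many neighborhoods with the claimed property. If type positions tend to $\omega$ as $n\to\infty$, every limit point of their successors comes from a legal answer at $\omega$. Hence, near $\omega$ and for large $n$, all successors lie in that cover. This proves the claim.

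The openings also form a compact set. We thus obtain one $q$-round test, padded with empty messages, that always reaches (3). It rejects exactly when $c_0\ge E_0+\sigma$.

A transcript ending at $(a,b,r)$ has length $\ell\le nr+o(n)$. All inputs producing it have joint types $a$ and $b$ with its $v^n$. By the method of types, its probability under $P^n$ is at most

$$2^{-n(c_0+r)+o(n)}\le2^{-\ell}\,2^{-nc_0+o(n)}.$$

The same bound holds under $Q^n$ with $c_1$ in place of $c_0$. Kraft's inequality now gives $\alpha_n\le2^{-nE_0}$ and $\beta_n\le2^{-nE_1}$ for large $n$. ∎

### Proof of the Converse for Theorem 2

Let $(R,E_0,E_1)$ be achievable, and fix $0<\kappa<\min(E_0,E_1)$. We assume that $(R+\kappa,E_0-\kappa,E_1-\kappa)$ is not $q$-winning and derive a contradiction.

The play that we extract from the test may spend more than $R$. We first bound what the designer gains from this.

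**Lemma 1:** For every $k$, nature has a strategy such that every position reached by at most $k$ moves in $q$ rounds, each move spending at most $\kappa$, satisfies

$$c_0\le E_0-\kappa,\qquad c_1\le E_1-\kappa+(r-R)^+.\tag{4}$$

*Proof:* By backward induction, nature can keep $c_0\le E_0-\kappa$ and $c_1\le E_1-\kappa$ as long as $r<R+\kappa$. Just before a move that ends this condition, $r\ge R$. At that point nature fixes couplings $\gamma_v$ attaining $\Phi(\mu_v,\nu_v)$, and thereafter follows Bayes' rule. For a move of node 1, it answers with $\tilde K=\sum_x\gamma_v(x|y)K(w|v,t,x)$ and takes the new coupling proportional to $\gamma_vK$. Moves of node 2 are treated symmetrically.

This keeps $\sum_vp(v)D(\gamma_v\|P)-r$ constant, and that quantity bounds $c_0$ from above. The payoff $c_1$ increases by $I(W;Y|V,T)\le I(W;X|V,T)$, which is the increase in $r$. ∎

We next define the object that links the test to the game. Write $A\equiv B$ if each of the random variables $A$ and $B$ is a function of the other. A *ladder* for an initial part of the schedule consists of:

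- finitely valued random variables $Z,X^n,Y^n,C_1,\dots,C_n$ with a joint pmf $\Gamma$;
- labels $V_i\in\mathcal V$, each a function of $C_i$;
- for every $z$, two types $\hat a_z,\hat b_z$ and a play of the game ending at a position $(a_z,b_z,r_z)$ on $\mathcal V$.

Here $Z$ is the public record and $C_i$ is the context of the $i$th letter. Three properties are required.

**(L1)** $Z$ determines the messages that the test has produced so far on $(X^n,Y^n)$. At most $2^{o(n)}$ values of $Z$ give the same messages.

**(L2)** $C_i$ determines $(Z,X^{i-1},Y_{i+1}^n)$, and there are variables $S_0,\dots,S_n$ with

$$S_i\equiv(C_i,X_i),\qquad S_{i-1}\equiv(C_i,Y_i),\qquad S_n\equiv(Z,X^n),\qquad S_0\equiv(Z,Y^n).$$

A *route* is a sequence $(s_0,\dots,s_n)$ in which each $s_i$ has positive probability, and $s_{i-1}$ and $s_i$ give the same value of $C_i$. A route specifies $z,x^n,y^n,v^n$, although it may itself have probability zero.

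**(L3)** On every route, $(v^n,x^n)$ has type $\hat a_z$ and $(v^n,y^n)$ has type $\hat b_z$.

On a route, both $(z,x^n)$ and $(z,y^n)$ have positive probability. The inputs with given messages form a product set, so $(x^n,y^n)$ produces the messages in $z$. Also, following (L2) from either end shows that

$$C_i\text{ is a function of }(Z,X^n,Y_{i+1}^n),\text{ and also of }(Z,Y^n,X^{i-1}).\tag{5}$$

Let $\imath(\cdot)=-\frac1n\log\Gamma(\cdot)$, $H_X=H_{a_Z}(X|V)$, $H_Y=H_{b_Z}(Y|V)$, and $r=r_Z$. The *defect* of the ladder is the sum of the expectations of

$$\begin{gathered}\|\hat a_Z-a_Z\|,\qquad\|\hat b_Z-b_Z\|,\qquad|\imath(Z,X^n)-H_X-r|,\\ |\imath(Z,Y^n)-H_Y-r|,\qquad|\imath(Z,X^n,Y^n)-H_X-H_Y-r|.\end{gathered}\tag{6}$$

Below, $p(v),\mu_v,\nu_v$ refer to the position attached to $Z$. Let $\bar\mu_i$ and $\bar\nu_i$ be the conditional pmfs of $X_i$ and $Y_i$ given $C_i$.

**Lemma 2:** If the defect is at most $\delta$, then

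$$\frac1n\sum_i\mathsf E\big[\|\bar\mu_i-\mu_{V_i}\|+\|\bar\nu_i-\nu_{V_i}\|\big]\le\varphi(\delta).$$

*Proof:* By (5) and (6), $\sum_iH(X_i|C_i)\ge H(X^n|Z,Y^n)\ge n(\mathsf EH_X-\delta)$. By (L3) and (F1),

$$\frac1n\sum_i\mathsf E\,D\big(\bar\mu_i\|\hat a_Z(\cdot|V_i)\big)=\mathsf EH_{\hat a_Z}(X|V)-\frac1n\sum_iH(X_i|C_i)\le\varphi(\delta).$$

Apply Pinsker's inequality and (F1). The argument for $Y$ is symmetric. ∎

A message of $o(n)$ bits is absorbed by adjoining it to $Z$ and to every $C_i$, without making a move. Properties (L1)–(L3) persist. Each $\imath$ in (6) increases by a nonnegative variable of mean $o(1)$, so the defect increases by $o(1)$. The next lemma handles an arbitrary message.

**Lemma 3:** For every $\delta>0$ and $N$, there is an $N'$, independent of $n$ and of nature's strategy, with the following property. For large $n$, a ladder with $|\mathcal V|\le N$ and defect at most $\delta$ can be extended over a message of the speaker to a ladder with at most $N'$ labels and defect at most $\varphi(\delta)$. Each play is continued by at most $N'$ moves of the speaker, each spending at most $\kappa$ and answered by nature's strategy.

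*Proof:* By symmetry, let node 1 send the message $M$. It is a function of $(Z,X^n)$.

*Parameters.* Partition the pmfs on $\mathcal X$ into a finite set $\mathcal W$ of cells of diameter at most $\delta$. Let $\mathcal K$ be a finite set of channels from $\mathcal X$ to $\mathcal W$ that approximates every such channel within $\delta$ in each row. Put $F=N|\mathcal K|$. Choose $\eta>0$ with $F\eta\le\delta$ and $\eta\log|\mathcal X|\le\kappa$, and put $J=F+\lceil1/\eta\rceil$. Choose $L$ with

$$J/L\le\delta,\qquad J|\mathcal W|(|\mathcal X|+|\mathcal Y|)/L\le\delta^2.$$

Divide $[1:n]$ into $L$ consecutive blocks of length at most $2n/L$. The indices will be processed from $n$ down to 1.

*Batches.* To *open a batch* for $(v,K)\in\mathcal V\times\mathcal K$ is to make the following move. The designer splits off mass $\eta$ from the untouched part of label $v$, or all of that part if less remains, and applies $K$ to it. Elsewhere $W$ is constant. Nature's answer supplies a channel $\tilde K$ with $\nu_v\tilde K=\mu_vK$. For a batch of mass zero, take $\tilde K(\cdot|y)=\mu_vK$. If this is the $j$th batch, call its mass $m_j$ and set

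$$A_j(w,x)=\mu_v(x)K(w|x),\qquad B_j(w,y)=\nu_v(y)\tilde K(w|y).$$

Initially, open one batch for each pair $(v,K)$. Every index will be assigned to an open batch. At the end of each block, close each batch that has received at least $\eta n$ indices, and open a new one for the same pair. At most $J$ batches are opened in all. The resulting position $(a',b',r')$ has labels $(j,w)$, together with the old labels for untouched mass.

*Resampling.* Draw $S_n\equiv(Z,X^n)$ from $\Gamma$. We generate new symbols $Y_i$ and labels $V_i'$ for $i=n,\dots,1$. Let $G_i$ consist of $Z$ and, for each block already completed, the counts of the values of $(V_h',X_h)$ and of $(V_h',Y_h)$ in that block. It determines the batches opened so far. Let $G_0$ be the final record. Given $Z$, it takes polynomially many values.

At index $i$, the variable $S_i$ is available. Using the joint pmf constructed so far, proceed as follows.

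1. Let $W_i$ be the cell containing the conditional pmf of $X_i$ given $(C_i,G_i,M)$.
2. Given $(C_i,G_i)$, choose $K_i\in\mathcal K$ within $\delta$ of the conditional channel from $X_i$ to $W_i$. Assign $i$ to the open batch $j_i$ for $(V_i,K_i)$, and put $V_i'=(j_i,W_i)$.
3. Given $(C_i,G_i)$, choose a coupling of the conditional pmf of $W_i$ with the *old* pmf $\bar\nu_i$ that is closest to $B_{j_i}$. Draw $Y_i$ from this coupling given $W_i$, using fresh randomness. The pair $(C_i,Y_i)$ specifies $S_{i-1}$.

Given $(C_i,G_i)$, the symbol $Y_i$ has pmf $\bar\nu_i$. By induction, every $S_i$ keeps its old marginal pmf, and $(S_0,\dots,S_n)$ is a route of the old ladder. In particular, the earlier messages and the old types are preserved. In the rest of this proof, probabilities refer to the new joint pmf.

*The new ladder.* Put $Z'=(Z,M,G_0)$. Then (L1) holds, and $V_i'$ is a function of $(Z',C_i)$. Let $C_i'$ consist of $Z'$, $C_i$, the counts of $(V_h',X_h)$ over $h<i$, and the counts of $(V_h',Y_h)$ over $h>i$. Both $(C_i',X_i)$ and $(C_{i+1}',Y_{i+1})$ are equivalent to

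$$S_i'=\big(Z',\ S_i,\ \text{counts of }(V_h',X_h)_{h\le i},\ \text{counts of }(V_h',Y_h)_{h>i}\big).$$

For $i=0$ and $i=n$, the counts are determined by $Z'$. This proves (L2). On any new route, each counter changes by the current pair at every step and runs between zero and the total stored in $Z'$. This proves (L3), with types $\hat a',\hat b'$ read from $G_0$. It remains to bound the defect.

*Local distributions.* Since $Y_i$ and $G_i$ are conditionally independent given $C_i$, and $G_{i-1}$ determines $G_i$,

$$H(G_i|C_i)=H(G_i|S_{i-1})\le H(G_{i-1}|S_{i-1}).$$

Therefore

$$\sum_iI(X_i;G_i|C_i)\le\sum_i\big[H(G_{i-1}|S_{i-1})-H(G_i|S_i)\big]\le H(G_0|Z)=O(\log n).$$

By Pinsker's inequality and Lemma 2, the pmf of $X_i$ given $(C_i,G_i)$ is within $\varphi(\delta)$ of $\mu_{V_i}$ on average. Steps 2 and 3, Lemma 2, and (F2) then give

$$\frac1n\sum_i\mathsf E\Big[\|p_{W_iX_i|C_iG_i}-A_{j_i}\|+\|p_{W_iY_i|C_iG_i}-B_{j_i}\|\Big]\le\varphi(\delta).\tag{7}$$

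*Types.* Let $n_j$ be the number of indices assigned to batch $j$, and put $a^*(j,w,x)=(n_j/n)A_j(w,x)$. Define $b^*$ from $B_j$ in the same way. With $e(\cdot)$ denoting a point mass, $\hat a'-a^*$ is the sum over blocks of

$$\xi=\frac1n\sum_{i\text{ in the block}}\big[e(j_i,W_i,X_i)-e(j_i)\otimes A_{j_i}\big].$$

Each $\xi$ has norm at most $4/L$ and is determined by the record after its block. Consider its conditional mean given the record before the block. By (7), the expected norms of these means sum to at most $\varphi(\delta)$. The centered vectors are martingale differences, so their sum has expected norm at most $4\sqrt{J|\mathcal W||\mathcal X|/L}\le4\delta$. Hence $\mathsf E\|\hat a'-a^*\|\le\varphi(\delta)$.

At most $F$ batches remain open, and a closed batch exceeds $\eta n$ indices by at most one block. Thus $\sum_j|n_j/n-\eta|\le F\eta+2J/L\le3\delta$.

Suppose that $k_v$ batches were opened for $v$. Their shortfalls $\eta-m_j$ and the untouched mass of $v$ add up to $|k_v\eta-p(v)|$. By (L3) for the old ladder, these batches received exactly $n\hat a_Z(v)$ indices. Consequently

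$$\|a^*-a'\|\le3\delta+\sum_v|k_v\eta-p(v)|\le6\delta+\|\hat a_Z-a_Z\|.\tag{8}$$

The same argument applies to $\hat b',b^*,b'$. This bounds the first two terms of the new defect.

*Entropies.* Let $H_X',H_Y'$ be the conditional entropies of the new position. By step 3, (7), (8), and (F1),

$$H(Y^n|Z,X^n)=\sum_iH(Y_i|C_i,G_i,M)=\sum_iH(Y_i|C_i,G_i,W_i)\ge n\big(\mathsf EH_Y'-\varphi(\delta)\big).\tag{9}$$

The pmf of $X_i$ given $(C_i,G_i,W_i)$ is an average of pmfs from one cell. Hence, in the same way,

$$\sum_iH(X_i|C_i,G_i,M)\ge\sum_iH(X_i|C_i,G_i,W_i)-n\varphi(\delta)\ge n\big(\mathsf EH_X'-\varphi(\delta)\big).\tag{10}$$

By (L2),

$$H(S_{i-1},G_{i-1},M)-H(S_i,G_i,M)\le H(Y_i|C_i,G_i,M)-H(X_i|C_i,G_i,M)+H(G_{i-1}|G_i).$$

The last terms sum to $H(G_0|Z)=O(\log n)$. Summing over $i$ and using the first equality in (9),

$$H(Z',Y^n)\le H(Z,X^n,Y^n)-\sum_iH(X_i|C_i,G_i,M)+O(\log n).$$

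Now $Z'$ is a function of $(Z,X^n,Y^n)$, and $H(Z'|Z,X^n)=O(\log n)$. So (9) and (10) yield

$$\tfrac1nH(Y^n|Z',X^n)\ge\mathsf EH_Y'-\varphi(\delta),\qquad\tfrac1nH(X^n|Z',Y^n)\ge\mathsf EH_X'-\varphi(\delta).\tag{11}$$

*Concentration.* Given $(z',x^n)$, the label $v_i'$ is a function of $y_{i+1}^n$ by (5). Thus $\prod_i\hat b'(y_i|v_i')$ sums to at most one over the possible $y^n$. By (L3), each such product equals $2^{-nH_{\hat b'}(Y|V')}$. It follows that

$$\Lambda=\imath(Y^n|Z',X^n)-H_{\hat b'}(Y|V')$$

satisfies $\mathsf E2^{n\Lambda}\le1$, and hence $\mathsf E\Lambda^+\le1/n$. By (11) and (F1), $\mathsf E\Lambda\ge-\varphi(\delta)$, so $\mathsf E|\Lambda|\le\varphi(\delta)$. Using (F1) again, and the same argument for $X$,

$$\mathsf E|\imath(Y^n|Z',X^n)-H_Y'|\le\varphi(\delta),\qquad\mathsf E|\imath(X^n|Z',Y^n)-H_X'|\le\varphi(\delta).\tag{12}$$

Moves of node 1 preserve $H_X+r$. Also, $\imath(Z',X^n)$ exceeds the old $\imath(Z,X^n)$ by a nonnegative variable of mean $o(1)$. This bounds the third term of (6). The other two follow from (12) and

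$$\imath(Z',X^n,Y^n)=\imath(Z',X^n)+\imath(Y^n|Z',X^n)=\imath(Z',Y^n)+\imath(X^n|Z',Y^n).\qquad∎$$

We now complete the converse. Fix a target defect $\delta>0$. The schedule has a fixed number of messages, so we can choose tolerances for the successive uses of Lemma 3 that leave a final defect at most $\delta$. These choices bound the number of moves by some $k$ independent of $n$. Fix nature's strategy from Lemma 1 for this $k$.

Start with $X^n$ and $Y^n$ independent and uniform on type classes whose types tend to nature's opening. Take $Z$ and the $V_i$ constant, and $C_i=(X^{i-1},Y_{i+1}^n)$. This is a ladder of defect $o(1)$. Extend it over the whole schedule, and then over the decision, treated as a one-bit message. Every final position satisfies (4).

Let $\mathcal A_z$ be the product set of inputs that produce the messages and decision in $z$. Define

$$f_0(z)=-\tfrac1n\log\frac{P^n(\mathcal A_z)}{\Gamma(z)},\qquad f_1(z)=-\tfrac1n\log\frac{Q^n(\mathcal A_z)}{\Gamma(z)}.$$

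Let $h_X,h_Y,h_{XY}$ be the conditional means, given $Z=z$, of the three quantities $\imath$ in (6). Write $\approx$ between functions of $z$ whose mean absolute difference is at most $\varphi(\delta)$. Recall that $-\log P^n(\mathcal A_z)\le D(\gamma\|P^n)$ for every pmf $\gamma$ supported on $\mathcal A_z$, and likewise for $Q^n$.

To bound $f_0$, draw $S_n$ from $\Gamma(\cdot|z)$. For $i=n,\dots,1$, draw $Y_i$ given $(C_i,X_i)$ from a coupling attaining $\Phi(\bar\mu_i,\bar\nu_i)$. Each $S_i$ keeps its conditional pmf given $z$, so the result is a route and lies in $\mathcal A_z$. Its relative entropy from $P^n$ is

$$\sum_i\mathsf E\big[\Phi(\bar\mu_i,\bar\nu_i)+H(\bar\mu_i)\,\big|\,z\big]-H(X^n|Z=z).$$

Lemma 2, (L3), and (6) give

$$f_0\le\frac1n\sum_i\mathsf E\big[\Phi(\bar\mu_i,\bar\nu_i)+H(\bar\mu_i)\,\big|\,z\big]-h_X\approx c_0.\tag{13}$$

To bound $f_1$, use the pmf $\Gamma(x^n|z)\Gamma(y^n|z)$. Since $Q$ is a product,

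$$f_1\le-\mathsf E_{\hat a_z}\log Q_X(X)-\mathsf E_{\hat b_z}\log Q_Y(Y)-h_X-h_Y+\imath(z)\approx c_1-r+\imath(z).\tag{14}$$

Nonnegativity of $I(X^n;Y^n|Z=z)$ gives $\imath(z)\le h_X+h_Y-h_{XY}\approx r$. Moreover, $Z$ takes at most $2^{nR+o(n)}$ values, so $\imath(Z)\le R+\kappa/4$ with probability tending to one.

Take $\delta$ small and $n$ large. By Markov's inequality, there is a set of values $z$ of probability at least $1/2$ on which

$$f_0\le c_0+\kappa/2,\qquad f_1\le c_1-(r-R)^++\kappa/2.$$

By (4), these values satisfy both

$$P^n(\mathcal A_z)\ge\Gamma(z)2^{-n(E_0-\kappa/2)}\quad\text{and}\quad Q^n(\mathcal A_z)\ge\Gamma(z)2^{-n(E_1-\kappa/2)}.$$

Sum the first inequality over the rejecting values and the second over the accepting values. By (L1), each set $\mathcal A_z$ is counted at most $2^{o(n)}$ times. Hence

$$\tfrac12\le2^{o(n)}\big(\alpha_n2^{n(E_0-\kappa/2)}+\beta_n2^{n(E_1-\kappa/2)}\big)\le2^{-n\kappa/2+o(n)},$$

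a contradiction. So $(R+\kappa,E_0-\kappa,E_1-\kappa)$ is $q$-winning, and letting $\kappa\to0$ proves the converse. ∎

## IV. RELATIONSHIP TO BINNING AND INTERACTIVE LOSSY COMPRESSION

Kaspi's scheme for interactive lossy compression [9] quantizes and then bins in each round. Xiang and Kim observed that binning does no harm in the Stein regime. The tests that achieve Theorem 2 use only covering and reports of types. Under the assumptions of the theorem, therefore, binning brings no gain at any pair of exponents.

The converse shows why. The quantity $r-\imath(z)$ is the rate that a code saves relative to plain quantization. By (14), the whole saving is subtracted from the type II exponent. By Lemma 1, spending it again recovers at most the same amount.

Restricting nature to Bayesian answers gives an outer bound in terms of Kaspi's auxiliary random variables. Let $(X,Y)\sim P'$ for an arbitrary pmf $P'$. For $l\in[1:q]$, generate $U_l$ from $(U^{l-1},X)$ if $l$ is odd and from $(U^{l-1},Y)$ if $l$ is even. This defines a position with $V=U^q$, with $\mu_v,\nu_v$ the posterior marginals, and with $r=I(U^q;X,Y)$. For $j\in\{0,1\}$, let $\Psi_j(R,P')$ be the supremum of $c_j$ over such positions with $r\le R$. These have the form of the Stein exponents achieved in [4] for testing $P'$ against $P$ and against $Q$.

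**Proposition 1:** Under the assumptions of Theorem 2, every $(R,E_0,E_1)\in\mathscr R_q$ and every pmf $P'$ satisfy

$$E_0\le\Psi_0(R,P')\quad\text{or}\quad E_1\le\Psi_1(R,P').$$

*Proof:* Let nature open with the marginals of $P'$ and answer by Bayes' rule, as in Lemma 1, starting from the coupling $P'$. The moves in round $l$ compose into a single variable $U_l$. Thus the statement holds for every $q$-winning triple. By time sharing, each $\Psi_j$ is concave in $R$, and hence continuous for $R>0$. The statement therefore extends to the closure. ∎

For $P'=P$, we have $\Psi_0=0$. If also $Q=P_XP_Y$, then $\Psi_1$ is the total-rate form of the expression of Xiang and Kim, and is at most $R$. Other choices of $P'$ bound the loss incurred when the type I error must also decay exponentially.
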